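# The Price of Not Knowing $k$: Near-Tight Sample Complexity Bounds for Gaussian Mixtures via Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ Gaussians in $\mathbb R^d$ can be learned to total variation distance $\varepsilon$ from $\widetilde O(kd^2/\varepsilon^2)$ samples when $k$ is given. Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan, who proved this, asked whether $k$ can be withheld, leaving the learner to decide when its estimate is good enough.

We determine the cost of doing so. For mixtures of zero-mean Gaussians, every such learner needs $\Omega((d/4k)^{2k}/\varepsilon^2)$ samples on some $k$-component target. We give a learner that halts after $\widetilde O_k(d^{2k}/\varepsilon^2+d^2/\varepsilon^4)$ samples on every such target. Thus the exponent of the dimension rises from $2$ to exactly $2k$. The upper bound assumes nothing about weights, separation or condition numbers. The lower bound persists, up to logarithmic factors, when all covariance matrices are within one percent of the identity. If the means are arbitrary, or if an agnostic guarantee is required, no number of samples suffices.

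## 1 Introduction

Someone who fits a Gaussian mixture to data rarely knows how many components it should have. The best general guarantees nevertheless take this number as input. Ashtiani et al. [1] showed that $\widetilde\Theta(kd^2/\varepsilon^2)$ samples are necessary and sufficient to learn a mixture of $k$ Gaussians, with no assumption on the parameters. In their Section 7 they ask what happens when $k$ is unknown. They suggest trying increasing values of $k$ until the estimate is close to the target, and name two difficulties: recognizing that moment, and extending the approach to robust learning.

This paper answers their question. For unrestricted mixtures the moment cannot be recognized. For zero-mean mixtures it can, but the number of samples needed grows exponentially with $k$, and we find the exact exponent.

### 1.1 Learning without the number of components

Write $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$. Let $\mathcal Z_{d,k}$ be the class of mixtures of at most $k$ full-rank zero-mean Gaussians in $\mathbb R^d$, and let $\mathcal Z_d=\bigcup_k\mathcal Z_{d,k}$. A *learner* reads i.i.d. samples one at a time, and may at any point halt and output a density.

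**Definition 1.1 (soundness).** A learner is *$(\varepsilon,\delta)$-sound* for a class $\mathcal F$ if, on every target $f\in\mathcal F$, the probability that it halts with TV error greater than $\varepsilon$ is at most $\delta$. It is *$\kappa$-agnostically* $(\varepsilon,\delta)$-sound if the same holds for every density $f$, with $\varepsilon$ replaced by $\kappa\inf_{g\in\mathcal F}\mathrm{TV}(f,g)+\varepsilon$.

We ask how soon a learner that is sound for $\mathcal Z_d$ can halt when the target lies in $\mathcal Z_{d,k}$.

### 1.2 Certificates

Suppose we have fitted $k$ Gaussians. Before halting, we must rule out a target with an enormous number of components, each too light to be sampled twice.

We do this with a *certificate*. This is a bounded function whose mean is essentially nonnegative under every zero-mean Gaussian, and is at least a margin $\tau$ under every one that is far from the fitted Gaussians. If its empirical mean is small, then the far components have small total weight, however many there are.

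We construct certificates with margin about $d^{-k}$ whose mean is essentially zero under any $k$ prescribed Gaussians. They come from the quantity

$$\mathbf E_{u\sim\mathcal N(0,I)}\prod_{i=1}^k\big(u^{\mathsf T}(\Sigma-\Theta_i)u\big)^2 .$$

It has an unbiased estimator based on a single draw from $\mathcal N(0,\Sigma)$. Individual terms of the estimator have size $d^{2k}$, but they cancel down to about $d^k$.

### 1.3 Main results

**Theorem 1.2.** *For all $\varepsilon,\delta\in(0,1/2)$ there is an $(\varepsilon,\delta)$-sound learner for $\mathcal Z_d$ with the following property. For every $k$ and every target in $\mathcal Z_{d,k}$, with probability at least $1-\delta$ it halts within*

$$C_k\log^{C_k}\!\Big(\frac{2d}{\varepsilon\delta}\Big)\cdot\Big(\frac{d^{2k}}{\varepsilon^2}+\frac{d^2}{\varepsilon^4}\Big)$$

*samples, where $C_k$ depends only on $k$.*

**Theorem 1.3.** *Let $d\ge8$, $k\ge1$ and $0<\varepsilon\le1/8$.*

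*(a) There is a mixture $f_0$ of $k$ zero-mean spherical Gaussians on which every $(\varepsilon,0.1)$-sound learner for $\mathcal Z_d$, with probability at least $0.6$, fails to halt within*

$$\frac1{1600\,\varepsilon^2}\Big(\frac d{4k}\Big)^{2k}$$

*samples.*

*(b) There is an absolute constant $C$ such that, if $d\ge Ck\log(d/\varepsilon)$, the same holds with the bound $\varepsilon^{-2}\big(d/(Ck\log(d/\varepsilon))\big)^{2k}$ inside the subclass of $\mathcal Z_d$ in which all covariance eigenvalues lie in $[0.99,1.01]$.*

For each fixed $k$, the two theorems match up to logarithmic factors whenever $\varepsilon$ is constant or $\varepsilon\ge d^{1-k}$. For example, two components cost about $d^2$ samples if the learner is told that there are two, and about $d^4$ otherwise.

Our last result marks the limits of Theorem 1.2.

**Theorem 1.4.** *Let $\varepsilon\le1/8$. Suppose a learner is either*

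*(a) $(\varepsilon,0.1)$-sound for all finite mixtures of spherical Gaussians with arbitrary means, or*

*(b) $\kappa$-agnostically $(\varepsilon,0.1)$-sound for $\mathcal Z_d$, where $1\le\kappa\le d/10$.*

*Then there is a single zero-mean Gaussian on which, with probability at least $0.6$, the learner never halts.*

Part (a) covers both the general and the axis-aligned mixtures studied in [1]. Part (b) contrasts with the factor $\kappa=12$ achieved there for known $k$.

*Techniques for the lower bound.* Take a standard Gaussian on a random hyperplane. Averaged over the hyperplane, it is exactly a mixture of spherical Gaussians whose variances fluctuate by about $1/d$. Gauss quadrature replaces this mixture by $k$ components, with error about $d^{-k}$. An average over many, but finitely many, hyperplanes is far from both mixtures. Yet its samples look like those of the full average until some hyperplane is sampled twice.

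*Computational efficiency.* We count only samples. Our learner uses exhaustive search, and the lower bounds hold for all algorithms.

*Paper outline.* Section 2 collects standard facts and Section 3 discusses the model. Section 4 defines certificates. Section 5 proves Theorem 1.2, and Section 6 proves Theorems 1.3 and 1.4.

### 1.4 Related work

The closest lower bound is due to Diakonikolas and Kane [7]. They show that $\Omega(d^2)$ samples are needed to distinguish $\mathcal N(0,I)$ from a two-component zero-mean mixture. This corresponds to $k=1$ and constant $\varepsilon$ in Theorem 1.3. We know of no earlier sample lower bound for our problem whose exponent grows with $k$, and of no earlier assumption-free upper bound.

Diakonikolas, Kane and Stewart [8] combined a hidden direction with Gauss quadrature to prove a $d^{\Omega(k)}$ bound for statistical query algorithms. We borrow both ingredients. Their bound is computational and applies quadrature to the means. Ours is information-theoretic and applies it to the variances. Moment comparison through quadrature is developed in [19].

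The gap between attaining an accuracy and knowing that it has been attained is the subject of adaptive confidence sets [12, Chapter 8]. Donoho [9] showed that the number of mixture components has no nontrivial nonparametric upper confidence bound. Theorem 1.4(a) is a routine result of this kind, included for completeness. The birthday argument behind it is standard; see, for example, [6, Appendix A]. Recent work on estimating the order of a mixture [10, 16] concerns separated components, which is a different problem.

Our upper bound also builds on earlier ideas. Squared polynomials vanishing at the atoms are classical for one-dimensional mixtures [14], and for $k=1$ our polynomial is essentially Mardia's kurtosis [17]. Gaussian reweighting appears in [4]. Algebraic elimination on Hermite moments is used in [2, 15] to compare two mixtures with boundedly many components. Lemma 5.2 follows that approach, in a form that is linear in the distance.

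## 2 Preliminaries

Let $\gamma_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and let $\gamma=\gamma_I$. We write $\mathbf E_f$ for expectation under $f$, and $\mathbf E_\Sigma$ when $f=\gamma_\Sigma$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_s$.

For $P\succ0$, let $\|A\|_P=\|P^{1/2}AP^{1/2}\|_F$. This is nondecreasing in $P$ in the semidefinite order. Define
$$\operatorname{dist}(\Sigma,\Gamma)=\|\Sigma-\Gamma\|_{\Gamma^{-1}},$$
which is unchanged by an invertible linear change of coordinates. For symmetric $A,B$ of spectral norm less than $1$, a Gaussian integral gives

$$\int\gamma_{I+A}\,\gamma_{I+B}/\gamma=\det(I-AB)^{-1/2}.\tag{1}$$

**Lemma 2.1.** *Let $X\sim\gamma_\Sigma$, let $A$ be symmetric, and put $Q=X^{\mathsf T}AX$ and $M=\Sigma^{1/2}A\Sigma^{1/2}\neq0$.*

*(a) (Hanson–Wright [18].) $\Pr[|Q-\operatorname{tr}M|>t]\le2\exp(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|_s\})$.*

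*(b) (Carbery–Wright [5].) For real $b$, $\Pr[|Q-b|\le t]\le C\sqrt{t/s}$, where $s^2=(\operatorname{tr}M-b)^2+2\|M\|_F^2$.*

*(c) (Hypercontractivity [13].) If $p$ has degree at most $m$ and $\mathbf E_\gamma p^2=1$, then $\mathbf E_\gamma p^4\le9^m$ and $\Pr_\gamma[|p|>t]\le C_m\exp(-c_mt^{2/m})$.*

For a polynomial $p=\sum_\alpha p_\alpha u^\alpha$, let $\|p\|_*^2=\sum_\alpha\alpha!\,p_\alpha^2$.

**Lemma 2.2 (Bombieri's inequality [3]).** *If $p,q$ are homogeneous of degrees $m,n$, then*
$$\|p\|_*\|q\|_*\le\|pq\|_*\le\tbinom{m+n}{m}^{1/2}\|p\|_*\|q\|_*.$$

**Theorem 2.3 ([1]).** *Given $K$, $\eta$, $\delta$ and $\widetilde O(Kd^2/\eta^2)$ samples from any density $f$, one can output $\hat f$ such that, with probability at least $1-\delta$, $\|\hat f-f\|_1\le12\inf_g\|g-f\|_1+\eta$. The infimum is over mixtures of $K$ Gaussians, and $\widetilde O$ hides $\operatorname{polylog}(Kd/\eta\delta)$ factors.*

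## 3 Justification for the model

If the sample size $n$ is fixed in advance, ignorance of $k$ costs little. Use half of the data to run Theorem 2.3 for every $K\le n$, and the other half to select among the outputs [1, Theorem 4.4]. On a $k$-component target the error is $\widetilde O(\sqrt{kd^2/n})$. However, someone who does not know $k$ cannot evaluate this bound, or choose $n$ to reach a prescribed $\varepsilon$. Definition 1.1 retains the promise of a prescribed accuracy, which is what the stopping rule proposed in [1] is meant to provide.

Theorem 1.4(a) shows that some restriction on the class is then necessary. Fixing the means at zero leaves all $d(d+1)/2$ covariance parameters free, and these account for the $d^2$ in the known-$k$ bound. The class includes noisy subspace mixtures, as well as mixtures of noisy linear regressions with centered Gaussian covariates.

## 4 Certificates

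### 4.1 Definition of a certificate

Fix positive definite matrices $\Gamma_1,\dots,\Gamma_k$, called *anchors*. A positive definite $\Sigma$, or its Gaussian, is *near* if $\operatorname{dist}(\Sigma,\Gamma_i)\le1/4$ for some $i$. It is *far* if $\operatorname{dist}(\Sigma,\Gamma_i)>1/2$ for all $i$.

**Definition 4.1.** A function $\psi:\mathbb R^d\to[-1,1]$ is a *$(\tau,\zeta)$-certificate* if $\mathbf E_\Sigma\psi\ge\tau\,\mathbf 1[\Sigma\text{ is far}]-\zeta$ for every $\Sigma\succ0$.

### 4.2 Connection between certificates and learning

**Lemma 4.2.** *Let $0<\eta<1/4$ and let $\psi$ be a $(\tau,\eta\tau)$-certificate. If $f\in\mathcal Z_d$ and $\mathbf E_f\psi\le3\eta\tau$, then $f$ is within $L^1$ distance $9\eta$ of a mixture of $k\lceil2/\eta^2\rceil$ Gaussians.*

*Proof.* The far components have total weight at most $4\eta$. Deleting them and renormalizing changes $f$ by at most $8\eta$.

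Assign each remaining component $\Sigma$ to an anchor with $\operatorname{dist}(\Sigma,\Gamma_i)\le1/2$. By (1), $\int\gamma_\Sigma^2/\gamma_{\Gamma_i}\le2$. We now use Maurey's sampling argument. Let $g$ be the normalized mixture assigned to $\Gamma_i$, and let $g'$ be the average of $N=\lceil2/\eta^2\rceil$ components drawn independently according to their weights in $g$. By Cauchy–Schwarz,

$$\mathbf E\|g-g'\|_1^2\le\mathbf E\int(g-g')^2/\gamma_{\Gamma_i}\le2/N\le\eta^2 .$$

For each anchor, replace $g$ by a realization of $g'$ within distance $\eta$. ∎

## 5 The upper bound: learning via certificates

Throughout this section, $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. Let $L\ge C\log(2d)$ be an integer parameter. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $C(dL)^Ce^{-cL}$. None of these constants depends on $L$.

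The first lemma constructs the certificates. Its part (c) is needed because learning the target to accuracy $\varepsilon d^{-k}$ would cost $d^{2k+2}/\varepsilon^2$ samples. It shows that only a few averages must be known so accurately.

**Lemma 5.1.** *For any $k$ anchors there is a set $V$ of at most $CL^k$ functions $\mathbb R^d\to[-1,1]$ with the following property. For every $j\le k$ and every set $\mathcal T$ of at most $j$ near matrices, there is a function $\psi$ such that:*

*(a) $\psi$ is a $(cL^{-C}d^{-j},\mathrm{negl})$-certificate;*

*(b) $\mathbf E_\Theta\psi$ is negligible for all $\Theta\in\mathcal T$;*

*(c) for any mixtures $g,g'$ of near Gaussians,*
$$|\mathbf E_g\psi-\mathbf E_{g'}\psi|\le C\max_{v\in V}|\mathbf E_gv-\mathbf E_{g'}v|+\frac Cd\|g-g'\|_1+\mathrm{negl}.$$

The second lemma shows that no power of $d$ is lost when both mixtures have few components.

**Lemma 5.2.** *Let $f,\hat f\in\mathcal Z_{d,k}$, and take the covariance matrices of $\hat f$ as anchors. The components of $f$ that are not near have total weight at most $CL^C\|f-\hat f\|_1+\mathrm{negl}$.*

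We first deduce the theorem and then prove the lemmata.

### 5.1 Proof of Theorem 1.2

The learner works in rounds $k=1,2,3,\dots$. Let $\eta=\varepsilon/100$. In round $k$, let $\Lambda=CL^C\geq1$ dominate the polylogarithmic factors and constants in both lemmata, and set

$$\tau_j=\frac{d^{-j}}{\Lambda},\qquad\alpha=\frac{\eta\tau_{k-1}}{10\Lambda}.$$

Take $L=\lceil C_*\log(2d/\varepsilon)\rceil$, with $C_*=C_*(k)$ so large that the negligible terms in both lemmata are at most $\alpha/d$. Each step below uses fresh samples, and the failure probabilities in round $k$ are chosen to sum to $\delta/(2k^2)$.

1. Run Theorem 2.3 with $K=k$ and accuracy $\alpha/3$. Choose $\hat f\in\mathcal Z_{d,k}$ within $L^1$ distance $\alpha/3$ of the output, ending the round if there is none. Use its covariances as anchors.
2. Estimate $\mathbf E_fv$ to within $\alpha/d$ for all $v\in V$.
3. Search for two mixtures of near Gaussians. The first, $g_k$, must have at most $k$ components, satisfy $\|g_k-\hat f\|_1\le\alpha$, and match every estimate from Step 2 to within $\alpha/d$. The second, $g_{k-1}$, must have at most $k-1$ components and satisfy $\|g_{k-1}-\hat f\|_1\le5\Lambda\alpha$.
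4. For each $g_j$ found, let $\psi_j$ be the function that Lemma 5.1 gives for its covariances. Estimate $\mathbf E_f\psi_j$ to within $\eta\tau_j$.
5. If the estimate for some $j$ is at most $2\eta\tau_j$, run Theorem 2.3 with $K=k\lceil2/\eta^2\rceil$ and accuracy $\eta$, output the result, and halt.

*Soundness.* Let $f\in\mathcal Z_d$. Whatever happens in Steps 1–3, each $\psi_j$ is a $(\tau_j,\eta\tau_j)$-certificate. If Step 4 succeeds and the learner halts, then $\mathbf E_f\psi_j\le3\eta\tau_j$ for some $j$. By Lemma 4.2, a successful Step 5 has $L^1$ error at most $12\cdot9\eta+\eta<2\varepsilon$. The failure probabilities over all rounds sum to less than $\delta$.

*Halting.* Let $f\in\mathcal Z_{d,k}$, and suppose that round $k$ is reached and all its estimates succeed. Then $\|f-\hat f\|_1\le\alpha$.

If every component of $f$ is near, then $f$ itself meets the conditions on $g_k$, so some $g_k$ is found. Parts (b) and (c) of Lemma 5.1 give $\mathbf E_f\psi_k\le6\Lambda\alpha/d\le\eta\tau_k$.

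Otherwise, delete the components that are not near and renormalize. By Lemma 5.2, the deleted weight is at most $2\Lambda\alpha<1$. The resulting mixture meets the conditions on $g_{k-1}$, so some $g_{k-1}$ is found, and $\|f-g_{k-1}\|_1\le6\Lambda\alpha$. Part (b) and $|\psi_{k-1}|\le1$ give $\mathbf E_f\psi_{k-1}\le7\Lambda\alpha\le\eta\tau_{k-1}$.

In both cases the learner halts.

*Sample size.* Up to factors $C\log^C(2d/\varepsilon\delta)$, Steps 1 and 2 use $d^2/\alpha^2$ samples and Step 4 uses $(\eta\tau_k)^{-2}$, by Theorem 2.3 and Hoeffding's inequality. Both are $d^{2k}/\varepsilon^2$ up to such factors. Step 5 uses $d^2/\varepsilon^4$. Summing over the first $k$ rounds completes the proof. ∎

### 5.2 Warm-up: anchors of bounded norm

**Lemma 5.3.** *Let $G_1,\dots,G_m$, where $0\le m\le k$, satisfy $0\prec G_i\preceq I$. Let $\mathcal B$ be the set of positive definite matrices within Frobenius distance $1$ of some $G_i$. There is a set $V_0$ of at most $C$ functions into $[-1,1]$ such that, for every $\mathcal T\subseteq\mathcal B$ with $|\mathcal T|\le j\le k$, some $\varphi:\mathbb R^d\to[-1,5]$ satisfies:*

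*(a) if $\Sigma\succ0$, $s\in[0,1]$ and $\|\Sigma-\Theta\|_F\ge s$ for all $\Theta\in\mathcal T$, then $\mathbf E_\Sigma\varphi\ge cL^{-C}d^{-j}s^{2j}-\mathrm{negl}$;*

*(b) $\mathbf E_\Theta\varphi$ is negligible for $\Theta\in\mathcal T$;*

*(c) $\varphi=\sum_{v\in V_0}c_vv+R$, where $|c_v|\le C$ and $|R|\le C$, and under each $\gamma_\Theta$ with $\Theta\in\mathcal B$ we have $|R|\le C/d$ except with negligible probability.*

*Proof.* **Localizing the norm.** Write $r=\|x\|_2^2$ and $t_i=\operatorname{tr}G_i$. Let
$$\Omega=\{x:|r-t_i|\le3L\sqrt d\text{ for some }i\}.$$
By Lemma 2.1(a), $\gamma_\Theta(\Omega^c)$ is negligible for $\Theta\in\mathcal B$.

Call $\Sigma$ *tame* if $\gamma_\Sigma(\Omega)\ge1/2$. For tame $\Sigma$, Lemma 2.1(b) gives an index $i$ with $|\operatorname{tr}\Sigma-t_i|+\|\Sigma\|_F\le CL\sqrt d$. Let $\rho=CL^2\sqrt d$ with $C$ large. Then $[t_i-\rho,t_i+\rho]$ contains $\operatorname{tr}\Sigma$, and by Lemma 2.1(a) it contains $r$ except with negligible $\gamma_\Sigma$-probability.

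Call the connected components of $\bigcup_i[t_i-\rho,t_i+\rho]$ *bands*. Each band has length at most $2k\rho$, and its points are at most $d+\rho\le2\rho^2$. Under a tame Gaussian, $r$ lies in the band of its trace except with negligible probability.

**The polynomial.** Fix a band $J$. Let $\mathcal T_J$ consist of the members of $\mathcal T$ with trace in $J$, and let $h=h_J=|\mathcal T_J|$. List each member twice, as $A_1,\dots,A_{2h}$. With $u\sim\gamma$ and $n_S=2h-|S|$, define

$$\Phi_J(x)=\sum_{S\subseteq[2h]}\frac{(-1)^{|S|}}{(2n_S-1)!!}\,\mathbf E_u\Big[(u^{\mathsf T}x)^{2n_S}\prod_{i\in S}u^{\mathsf T}A_iu\Big].$$

In particular $\Phi_J=1$ if $h=0$. Since $\mathbf E_\Sigma(u^{\mathsf T}X)^{2n}=(2n-1)!!\,(u^{\mathsf T}\Sigma u)^n$,

$$\mathbf E_\Sigma\Phi_J=\mathbf E_u\prod_{\Theta\in\mathcal T_J}\big(u^{\mathsf T}(\Sigma-\Theta)u\big)^2\ \ge\ c\prod_{\Theta\in\mathcal T_J}\|\Sigma-\Theta\|_F^2 .\tag{2}$$

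The inequality follows from Lemma 2.1(b) and a union bound over $\Theta$.

**Cancellation.** Expand the expectation over $u$ by Wick's formula, which pairs the occurrences of $u$. First fix the pairs that lie entirely among the quadratic forms $u^{\mathsf T}A_iu$. They arrange $S$ into cycles and some number $p$ of paths. A cycle contributes $\operatorname{tr}W$ and a path contributes $x^{\mathsf T}Wx$, where $W$ is the product of the matrices along it.

With $n=n_S$, there are $(2n)(2n-1)\cdots(2n-2p+1)\cdot(2n-2p-1)!!$ ways to complete the pairing, and each contributes $r^{n-p}$. After division by $(2n-1)!!$, their total is $2^p\partial_r^pr^n$.

Now fix the paths and the cycles of length at least two, and let $S_0$ be the set of indices they use. Summing over the choice of cycles of length one turns the last factor into

$$(-1)^{|S_0|}\,2^p\,\partial_r^p\prod_{i\notin S_0}(r-\operatorname{tr}A_i).$$

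If there are $a$ longer cycles, then $|S_0|\ge2a+p$. Hence $\Phi_J$ is a sum of at most $C$ terms, each a bounded coefficient times

$$\prod_{l=1}^{a}\operatorname{tr}W_l\ \prod_{l=1}^{p}x^{\mathsf T}W_{a+l}\,x\ \prod_{l=1}^{b}(r-\operatorname{tr}A_{i_l}),\qquad 2a+2p+b\le2h.\tag{3}$$

Since $\|A_i\|_s\le2$, when $r\in J$ the first two kinds of factor are at most $C\rho^2$ in absolute value, and the third kind is at most $C\rho$. Thus $|\Phi_J|\le C_1\rho^{2h}$ whenever $r\in J$. Define

$$\varphi=4\cdot\mathbf 1_{\Omega^c}+\sum_J\mathbf 1[r\in J]\,\frac{\Phi_J}{C_1\rho^{2h_J}} .$$

**Parts (a) and (b).** If $\Sigma$ is not tame, then $\mathbf E_\Sigma\varphi\ge2-1=1$. Suppose $\Sigma$ is tame, with trace in $J$. We have $|\Phi_J|\le C(d+r)^{2k}$ everywhere, so $\mathbf E_\Sigma\Phi_J^2\le C(dL)^C$. By Cauchy–Schwarz,

$$\mathbf E_\Sigma\varphi=4\gamma_\Sigma(\Omega^c)+\frac{\mathbf E_\Sigma\Phi_J}{C_1\rho^{2h_J}}+\mathrm{negl}.$$

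Both parts now follow from (2).

**Part (c).** Let $U_1,U_2,\dots$ be a Frobenius-orthonormal basis of the span of the $G_i$. On a band $J$, consider the *features* $(r-\min J)/(2k\rho)$ and $x^{\mathsf T}Mx/(2\rho^2)$, where $M$ is a basis element or a product of at most $2k$ of the $G_i$. All of them lie in $[-1,1]$ on $J$. Let $V_0$ consist of $\mathbf 1_{\Omega^c}$ and all products of a band indicator with at most $2k$ features of that band. This set does not depend on $\mathcal T$.

For a product $W$ in (3), form $W'$ by replacing each factor with a $G_i$ within Frobenius distance $1$. Telescoping gives $\|W-W'\|_F\le C$. Write the symmetric part of $W-W'$ as $\sum_le_lU_l+E$, with $E$ orthogonal to every $G_i$. Then $|e_l|\le C$ and $\|E\|_F\le C$.

For $\Theta\in\mathcal B$ and a suitable $i$, we have $|\operatorname{tr}E\Theta|=|\operatorname{tr}E(\Theta-G_i)|\le C$. By Lemma 2.1(a), $|x^{\mathsf T}Ex|\le CL$ except with negligible $\gamma_\Theta$-probability.

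Substitute these decompositions into the quadratic forms in (3), divide by $\rho^{2h}$, and expand. The terms without an $E$ are bounded multiples of members of $V_0$. Outside an event of negligible probability, every other term has a factor of size at most $CL/\rho^2\le C/d$, and its remaining factors are bounded. These terms form $R$. Finally, $|R|\le C$ everywhere because $\varphi$ is bounded. ∎

### 5.3 Removing large eigenvalues

General anchors can differ by arbitrarily large factors in some directions. We handle this by multiplying all densities by $e^{-x^{\mathsf T}Bx/2}$ for a suitable $B\succeq0$. Note that

$$e^{-x^{\mathsf T}Bx/2}\gamma_\Sigma(x)=\omega(\Sigma)\,\gamma_{\widetilde\Sigma}(x),\qquad\omega(\Sigma)=\det(I+B\Sigma)^{-1/2},\quad\widetilde\Sigma=(\Sigma^{-1}+B)^{-1}.$$

Call a positive definite matrix *large* if at least $L$ of its eigenvalues are at least $L$.

**Lemma 5.4.** *For any positive definite $\Gamma_1,\dots,\Gamma_m$ with $m\le2k$, there is $B\succeq0$ such that:*

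*(a) if $\Gamma_i$ is large and $\operatorname{dist}(\Theta,\Gamma_i)\le1/4$, then $\omega(\Theta)$ is negligible;*

*(b) if $\Gamma_i$ is not large and $\operatorname{dist}(\Theta,\Gamma_i)\le1/4$, then $\widetilde\Gamma_i\preceq LI$ and $\|\widetilde\Theta-\widetilde\Gamma_i\|_F\le L$;*

*(c) if $0\prec\Sigma\preceq I$, then $\omega(\Sigma)\ge e^{-k}$, and $\|\widetilde\Sigma-\widetilde\Theta\|_F\ge\frac12\min\{1,\|\Sigma-\Theta\|_F\}$ for all $\Theta\succ0$.*

*Proof.* Let $\Pi_i$ project onto the top $\min\{L,d\}$ eigenvectors of $\Gamma_i$, and set $B=\frac1L\sum_i\Pi_i$. Then $\operatorname{tr}B\le2k$ and $\|B\|_s\le2k/L\le1/8$.

(a) The determinant $\det(I+B\Theta)$ is monotone in both matrices. It is therefore at least $\det(I+\frac3{4L}\Pi_i\Gamma_i)\ge(7/4)^L$.

(b) Here $\Gamma_i^{-1}+\Pi_i/L\succeq I/L$, so $\widetilde\Gamma_i\preceq LI$ and $\widetilde\Theta\preceq\frac54LI$. Put $F=\Gamma_i^{-1/2}(\Theta-\Gamma_i)\Gamma_i^{-1/2}$. Then
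$$\widetilde\Theta-\widetilde\Gamma_i=(\widetilde\Theta\Theta^{-1/2})\,(\Theta^{-1/2}\Gamma_i^{1/2})\,F\,(\Gamma_i^{-1/2}\widetilde\Gamma_i).$$
Every $\Sigma\succ0$ satisfies $\widetilde\Sigma\Sigma^{-1}\widetilde\Sigma\preceq\widetilde\Sigma$. So the three bracketed factors have squared spectral norms at most $5L/4$, $4/3$ and $L$, while $\|F\|_F\le1/4$.

(c) We have $\omega(\Sigma)\ge e^{-\operatorname{tr}B/2}\ge e^{-k}$. For the second claim we may assume $\|\widetilde\Sigma-\widetilde\Theta\|_F\le1$, so that $\widetilde\Sigma\preceq I$ and $\widetilde\Theta\preceq2I$. In the identity
$$\Sigma-\Theta=(I-\widetilde\Sigma B)^{-1}(\widetilde\Sigma-\widetilde\Theta)(I-B\widetilde\Theta)^{-1},$$
the outer factors have spectral norms at most $8/7$ and $4/3$. Their product is less than $2$. ∎

### 5.4 Proof of Lemma 5.1

We find a short list of coordinate systems, one of which suits any given far matrix. We then apply Lemmata 5.3 and 5.4 in each.

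**The coordinate systems.** Let $t_{il}=\operatorname{tr}(\Gamma_i^{-1}\Gamma_l)$ and

$$\Omega_0=\bigcup_{l=1}^k\big\{x:\ e^{-L}t_{il}\le x^{\mathsf T}\Gamma_i^{-1}x\le e^Lt_{il}\ \text{ for all }i\big\}.$$

By Markov's inequality and Lemma 2.1(b), every near Gaussian gives $\Omega_0^c$ negligible mass.

Suppose $\Sigma$ is far and $\gamma_\Sigma(\Omega_0)\ge1/2$. Some set in the union, say the $l$th, has mass at least $1/(2k)$. The same two inequalities give
$$ce^{-L}t_{il}\le\operatorname{tr}(\Gamma_i^{-1}\Sigma)\le Ce^Lt_{il}\qquad\text{for all }i.$$
Round $\|\Gamma_i^{-1/2}\Sigma\Gamma_i^{-1/2}\|_s$ up to an integer power of two, $\lambda_i$, and put

$$P=\frac1k\sum_{i=1}^k\frac{\Gamma_i^{-1}}{\lambda_i}.$$

The spectral norm is within a factor $d$ of the trace. So, given $l$, each $\lambda_i$ has at most $CL$ possible values. Thus $P$ belongs to a list $\mathcal P$ of at most $CL^k$ matrices that depends only on the anchors.

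By construction, $P^{1/2}\Sigma P^{1/2}\preceq I$. Let $\operatorname{dist}(\Theta,\Gamma_i)\le1/4$ and put $D=\operatorname{dist}(\Sigma,\Gamma_i)>1/2$. Then $\lambda_i\le2(1+D)\le6D$, and so

$$\|\Sigma-\Theta\|_P\ge\frac{\|\Sigma-\Theta\|_{\Gamma_i^{-1}}}{k\lambda_i}\ge\frac{D/2}{6kD}=\frac1{12k}.\tag{4}$$

**The certificate.** Fix $P\in\mathcal P$. Pass to the coordinates $y=P^{1/2}x$ and apply Lemma 5.4 to the transformed anchors. For $\Sigma'=P^{1/2}\Sigma P^{1/2}$, write $\omega_P(\Sigma)=\omega(\Sigma')$ and $\Sigma^P=\widetilde{\Sigma'}/L$. Define $T_P\varphi(x)=e^{-y^{\mathsf T}By/2}\varphi(y/\sqrt L)$. Then

$$\mathbf E_\Sigma T_P\varphi=\omega_P(\Sigma)\,\mathbf E_{\Sigma^P}\varphi.\tag{5}$$

In Lemma 5.3, take as the $G_i$ the matrices $\Gamma_i^P$ whose transformed anchors are not large. By Lemma 5.4(a) and (b), every near $\Theta$ either has $\Theta^P\in\mathcal B$ or has negligible $\omega_P(\Theta)$. Let $\varphi_P$ be the function that Lemma 5.3 gives for $\{\Theta^P:\Theta\in\mathcal T\}\cap\mathcal B$. Set

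$$\psi=\frac16\Big(\mathbf 1_{\Omega_0^c}+\frac1{|\mathcal P|}\sum_{P\in\mathcal P}T_P\varphi_P\Big),$$

which takes values in $[-1,1]$. Let $V$ consist of $\mathbf 1_{\Omega_0^c}$ and all $T_Pv$, where $P\in\mathcal P$ and $v$ belongs to the corresponding $V_0$.

**Part (a).** By (5) and Lemma 5.3(a), every summand has mean at least $-\mathrm{negl}$ under every $\gamma_\Sigma$. Let $\Sigma$ be far. If $\gamma_\Sigma(\Omega_0)<1/2$, the indicator contributes at least $1/12$. Otherwise take the $P$ constructed above. By (4) and Lemma 5.4(c), $\omega_P(\Sigma)\ge e^{-k}$ and $\|\Sigma^P-\Theta^P\|_F\ge1/(24kL)$ for all $\Theta\in\mathcal T$. This $P$ contributes at least $cL^{-C}d^{-j}-\mathrm{negl}$.

**Part (b).** Let $\Theta\in\mathcal T$. The indicator has negligible mean. For each $P$, one factor on the right of (5) is negligible and the other is bounded.

**Part (c).** Decompose each $\varphi_P$ by Lemma 5.3(c), and split each remainder $R$ according to whether $|R|\le C/d$. This writes $\psi$ as a sum of three functions. The first is a combination of members of $V$ whose coefficients have absolute sum at most $C$. The second is bounded by $C/d$ everywhere. The third has negligible mean under every near Gaussian, by (5). These give the three terms of the claimed bound. ∎

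### 5.5 Proof of Lemma 5.2

It suffices to bound the weight $w$ of one component that is not near. Change coordinates so that its covariance is $I$. Every anchor then satisfies $\|\Gamma_i^{-1}-I\|_F>1/4$, and hence $\|\Gamma_i-I\|_F>1/5$.

**Reduction to nearby covariances.** Apply Lemma 5.4 to all covariances of $f$ and $\hat f$. Multiply $f-\hat f$ by $e^{-x^{\mathsf T}Bx/2}$ and discard the terms coming from large matrices. What remains is a signed combination $\sum_av_a\gamma_{A_a}$ of at most $2k$ Gaussians, with $\sum_a|v_a|\le2$ and $A_a\preceq LI$. Its $L^1$ norm is at most
$$\beta=\|f-\hat f\|_1+\mathrm{negl}.$$
Below, the negligible term in $\beta$ may grow from step to step.

Give our component index $1$, and put $\Delta_a=A_a-A_1$ and $D_a=\|\Delta_a\|_F$. By Lemma 5.4(c), $v_1\ge e^{-k}w$, and $D_a\ge1/10$ whenever $v_a<0$.

By pigeonhole, there is $R\in[1,CL^2]$ such that no $D_a$ lies in $(R,R+3L^2)$. For each $b$ with $D_b>R$, let
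$$Q_b(x)=\big(x^{\mathsf T}\Delta_bx-\operatorname{tr}\Delta_bA_1\big)/D_b .$$
Under $\gamma_{A_a}$, the mean of $Q_b$ is at most $D_a$, with equality when $a=b$. By Lemma 2.1(a), $Q_b$ is within $L^2$ of its mean except with negligible probability.

Consider the event that all these $Q_b$ are at most $R+L^2$. Its complement has negligible mass under the components with $D_a\le R$, and the event itself has negligible mass under the others. Restricting to this event shows that we may discard the others and retain the bound $\beta$.

Let $\lambda=4R+L$. Convolve with $\gamma_{\lambda I-A_1}$ and rescale by $\lambda^{-1/2}$; neither operation increases the $L^1$ norm. The covariances become $I+E_a$, where $E_a=\Delta_a/\lambda$ and $\|E_a\|_F\le1/4$. By (1), the function $\ell=\sum_av_a\gamma_{I+E_a}/\gamma$ satisfies
$$\mathbf E_\gamma|\ell|\le\beta,\qquad\mathbf E_\gamma\ell^2\le9.$$

**Hermite moments.** Let $p$ have degree at most $4k$ and $\mathbf E_\gamma p^2=1$. Splitting at $|p|=L^{2k}$ and applying Lemma 2.1(c) gives $|\mathbf E_\gamma\ell p|\le L^{2k}\beta$. So each Hermite component of $\ell$ of degree at most $4k$ has norm at most $L^{2k}\beta$.

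The map $\ell\mapsto\mathbf E_\gamma[\ell(X)e^{u^{\mathsf T}X-\|u\|_2^2/2}]$ sends the Hermite polynomial $\mathrm{He}_\alpha$ to $u^\alpha$, so it is an isometry into the norm $\|\cdot\|_*$. It sends our $\ell$ to $\sum_av_ae^{q_a}$, where $q_a(u)=u^{\mathsf T}E_au/2$. Therefore

$$M_n:=\sum_av_aq_a^n\quad\text{satisfies}\quad\|M_n\|_*\le CL^C\beta\qquad(0\le n\le2k).\tag{6}$$

**Isolating the weight.** By pigeonhole again, there is $s\in[0,1/10)$ such that no $D_a$ lies in $(s,s+1/(20k))$. The set $S=\{a:D_a\le s\}$ contains $1$ and carries no negative weight. If it contains every index, (6) with $n=0$ finishes the proof.

Otherwise put $F(t)=\prod_{a\in S}(t-q_a)$ and $G(t)=\prod_{b\notin S}(t-q_b)$. Their resultant has a representation

$$\mathcal R:=\prod_{a\in S,\ b\notin S}(q_a-q_b)=F_1(t)F(t)+G_1(t)G(t).$$

Here $F_1,G_1$ are integer polynomials in $t$ and the $q$'s that depend only on the sizes of $S$ and its complement, and $\deg_tG_1<|S|$.

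The polynomial $G_1G=\sum_{n<2k}H_nt^n$ equals $\mathcal R$ at $t=q_a$ for $a\in S$, and vanishes at $t=q_b$ for $b\notin S$. Hence

$$\Big(\sum_{a\in S}v_a\Big)\mathcal R=\sum_{n<2k}H_nM_n .$$

We have $\|q_a\|_*\le1$. By (6) and the upper bound in Lemma 2.2, the right side has norm at most $CL^C\beta$. For $a\in S$ and $b\notin S$, we have $\|q_a-q_b\|_*=\|E_a-E_b\|_F/\sqrt2\ge c/L^2$. The lower bound in Lemma 2.2 then gives $\|\mathcal R\|_*\ge cL^{-C}$. Thus $w\le e^kv_1\le CL^C\beta$. ∎

## 6 The lower bounds

All the lower bounds use the following lemma. Call an output *acceptable* for a target if it meets the relevant error guarantee in Definition 1.1.

**Lemma 6.1.** *Let $f_0$ be a density, and let $h$ be a random density with $\mathrm{TV}((\mathbf Eh)^{\otimes n},f_0^{\otimes n})\le0.15$. Let $f$ be the average of $M=20n^2+1$ independent copies of $h$. Suppose that, for every realization of $f$, no output is acceptable for both $f$ and $f_0$.*

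*If a learner halts with an unacceptable output with probability at most $0.1$ on each of these targets, then on $f_0$ it halts within $n$ samples with probability at most $0.4$.*

*Proof.* Generate each sample from $f$ by first choosing one of the $M$ copies. With probability at least $0.95$, the first $n$ choices are distinct. Conditioned on this, and averaged over the copies, the samples have law $(\mathbf Eh)^{\otimes n}$. Thus $\mathrm{TV}(\mathbf E[f^{\otimes n}],f_0^{\otimes n})\le0.2$.

Consider the event that the learner halts within $n$ samples with an output acceptable for $f_0$. It has probability at most $0.1$ under every $f$, and hence at most $0.3$ under $f_0$. Unacceptable outputs add at most $0.1$. ∎

### 6.1 Approximating a rotational average by $k$ Gaussians

Let $U$ be a uniformly random orthogonal matrix and $\theta$ a uniformly random unit vector. For symmetric $A$ with $I+A\succ0$,

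$$\mathbf E_U\,\gamma_{I+UAU^{\mathsf T}}=\mathbf E_\theta\,\gamma_{(1+\theta^{\mathsf T}A\theta)I}=:\bar g_A.\tag{7}$$

Indeed, both laws are rotation invariant. Under both, the squared norm is a $\chi^2_d$ variable times an independent copy of $1+\theta^{\mathsf T}A\theta$, because the length and direction of a standard Gaussian vector are independent.

We use two families of matrices. The first is $A_\sigma=-(1-\sigma^2)e_1e_1^{\mathsf T}$. The middle expression in (7) also defines $\bar g_{A_0}$, and $\bar g_{A_\sigma}\to\bar g_{A_0}$ in $L^1$ as $\sigma\to0$, by dominated convergence. The second is $aD$, where $D$ is diagonal with $\lfloor d/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $d$ is odd.

**Lemma 6.2.** *Let $d\ge8$, $w\in(0,1]$ and $\bar f=(1-w)\gamma+w\bar g_A$. There is a mixture $f_0$ of $k$ zero-mean spherical Gaussians such that*

$$\int\frac{(f_0-\bar f)^2}{\gamma}\le\begin{cases}w^2(4k/d)^{2k}&\text{if }A=A_0,\\[2pt] w^2(C_2a^2)^{2k}&\text{if }A=aD\text{ and }0<a\le c.\end{cases}$$

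*Here $C_2\geq1$ and $c>0$ are absolute constants. In the second case the variances in $f_0$ lie in $[1-a,1+a]$.*

*Proof.* Write $\bar f=\int\gamma_{(1+s)I}\,d\nu(s)$, where $\nu$ is $(1-w)\delta_0$ plus $w$ times the law of $\theta^{\mathsf T}A\theta$. Let $\nu_k$ be the $k$-point Gauss quadrature of $\nu$ [11]. It is a probability measure, supported in the interior of the convex hull of the support of $\nu$, that matches the moments of degree at most $2k-1$. By the quadrature error formula, $\int F\,d\nu_k\le\int F\,d\nu$ whenever $F^{(2k)}\ge0$ on that interval.

Set $f_0=\int\gamma_{(1+s)I}\,d\nu_k(s)$, and write $(z)_j=z(z+1)\cdots(z+j-1)$. By (1) and the binomial series for $(1-ss')^{-d/2}$,

$$\int\frac{(f_0-\bar f)^2}\gamma=\sum_{j\ge2k}\frac{(d/2)_j}{j!}\Big(\int s^j\,d(\nu-\nu_k)\Big)^2.\tag{8}$$

The bounds on absolute moments below justify the interchange of sum and integrals.

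*The case $A=A_0$.* Here $s\in[-1,0]$, where $(-s)^j$ has nonnegative derivatives of every even order. So for $j\ge1$,

$$0\le\int(-s)^j\,d\nu_k\le\int(-s)^j\,d\nu=w\,\mathbf E\theta_1^{2j}=w\frac{(1/2)_j}{(d/2)_j}\le w\frac{j!}{(d/2)_j}.$$

Put $z=d/2\ge4$ and $T_j=j!/(z)_{j-1}$. Then $T_j-T_{j+1}=(z-2)\,j!/(z)_j$. Hence (8) is at most

$$w^2\sum_{j\ge2k}\frac{j!}{(z)_j}\le\frac{w^2\,T_{2k}}{z-2}\le\frac{2w^2(2k)!}{z^{2k}}\le w^2\Big(\frac{4k}d\Big)^{2k}.$$

*The case $A=aD$.* The function $\theta^{\mathsf T}D\theta$ has mean zero, is bounded by $1$, and is $2$-Lipschitz. Concentration on the sphere [18] gives

$$\int|s|^j\,d\nu\le w\big(Ca^2\min\{j,d\}/d\big)^{j/2}\qquad(j\ge1).$$

For even $j$, the same bound holds for $\nu_k$ by the error formula. For odd $j\ge3$, it follows with a larger $C$ by Cauchy–Schwarz between the orders $j-1$ and $j+1$. Also $(d/2)_j/j!\le(5d/\min\{j,d\})^j$. So the $j$th term of (8) is at most $w^2(C'a^2)^j$, and summing the geometric series proves the claim. ∎

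### 6.2 Proof of Theorem 1.3

Take $w=4\varepsilon\le1/2$. Write the bound of Lemma 6.2 as $w^2\xi$, and let $n=\lfloor1/(1600\varepsilon^2\xi)\rfloor$. Since $\bar f\ge\gamma/2$,
$$\mathrm{KL}(f_0\,\|\,\bar f)\le\int(f_0-\bar f)^2/\bar f\le32\varepsilon^2\xi.$$
Pinsker's inequality then gives

$$\mathrm{TV}(f_0^{\otimes n},\bar f^{\otimes n})\le\sqrt{16n\varepsilon^2\xi}\le0.1.\tag{9}$$

**Part (a).** Use Lemma 6.2 with $A=A_0$, and apply Lemma 6.1 to $h=(1-w)\gamma+w\gamma_{I+UA_\sigma U^{\mathsf T}}$. By (7) and (9), its first hypothesis holds when $\sigma>0$ is small enough.

For the second hypothesis, let $U_1,\dots,U_M$ be the rotations defining $f$. Consider the union of the slabs $\{x:|\langle U_ie_1,x\rangle|\le\sqrt\sigma\}$. As $\sigma\to0$, each slab has mass tending to $1$ under its own component, and mass tending to $0$ under $f_0$, uniformly in $U_i$. So for small $\sigma$ the union has $f$-mass at least $3w/4=3\varepsilon$ and $f_0$-mass less than $\varepsilon$. Thus $\mathrm{TV}(f,f_0)>2\varepsilon$, and no output is acceptable for both.

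**Part (b).** Let $a^2=C_3k\log(d/\varepsilon)/d$ with $C_3$ a large absolute constant. If the constant $C$ in the theorem is large enough, then $a\le\min\{c,0.01\}$. Use Lemma 6.2 with $A=aD$, and take $h=(1-w)\gamma+w\gamma_{I+aUDU^{\mathsf T}}$. All covariance matrices involved have eigenvalues in $[0.99,1.01]$. Since $\mathbf Eh=\bar f$, (9) gives the first hypothesis of Lemma 6.1.

The form $x^{\mathsf T}U_iDU_i^{\mathsf T}x$ has mean $a\operatorname{tr}D^2>ad/2$ under its own component, and mean zero under every zero-mean spherical Gaussian. By Lemma 2.1(a), the set where it exceeds $ad/4$ has mass at least $1-2e^{-c'a^2d}$ under its own component, and at most $2e^{-c'a^2d}$ under $f_0$.

We have $n\le d^{2k}/\varepsilon^2$, so $M\le21(d/\varepsilon)^{4k}$. For large $C_3$ this gives $2Me^{-c'a^2d}<\varepsilon$. The union of the $M$ sets again shows that $\mathrm{TV}(f,f_0)>2\varepsilon$. Finally, $1/(1600\varepsilon^2\xi)$ is at least the claimed bound once $C\ge40C_2C_3$. ∎

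### 6.3 Proof of Theorem 1.4

In each part we verify the hypotheses of Lemma 6.1 for every $n$, with a fixed $f_0$. Letting $n\to\infty$ gives the conclusion.

**Part (a).** Take $f_0=\gamma$ and $h=\mathcal N(\mu,\sigma^2I)$, where $\mu\sim\mathcal N(0,(1-\sigma^2)I)$. Then $\mathbf Eh=\gamma$. For small $\sigma$, the balls of radius $\sqrt\sigma$ around the $M$ means show that $\mathrm{TV}(f,\gamma)>2\varepsilon$, wherever the means lie.

**Part (b).** Lemma 6.2 with $k=w=1$ gives a spherical Gaussian $f_0$ with $\mathrm{TV}(f_0,\bar g_{A_0})\le2/d$, by Cauchy–Schwarz. For small $\sigma$, write $\bar g=\bar g_{A_\sigma}$, so that $b:=\mathrm{TV}(f_0,\bar g)\le3/d$. With $g_U=\gamma_{I+UA_\sigma U^{\mathsf T}}$, define

$$h=\min\{1,f_0/\bar g\}\,g_U+(f_0-\bar g)_+ .$$

The multiplier of $g_U$ is radial, and the norm has the same law under $g_U$ and $\bar g$. So the two summands have masses $1-b$ and $b$. Thus $h$ is a density with $\mathrm{TV}(h,g_U)\le b$ and $\mathbf Eh=f_0$.

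Every realization of $f$ is therefore within TV distance $b$ of $\mathcal Z_d$. For small $\sigma$, the slabs of Section 6.2 give $\mathrm{TV}(f,f_0)\ge0.99-b$. This exceeds $\kappa b+2\varepsilon$, because $(\kappa+1)b\le6\kappa/d\le0.6$ and $2\varepsilon\le0.25$. So no output is acceptable for both targets. ∎

## 7 Discussion and open problems

On a zero-mean target with $k$ components, an estimator becomes accurate after about $kd^2$ samples without being told $k$. In the worst case, its accuracy cannot be confirmed until about $d^{2k}$ samples have been seen. Three questions remain open.

*Very small error.* Our bounds do not match when $\varepsilon$ is much smaller than $d^{1-k}$. Can the term $d^2/\varepsilon^4$, which comes from Lemma 4.2, be removed?

*Growing $k$.* The lower bound is explicit in $k$, but the upper bound matches it only for fixed $k$ and up to logarithmic factors. Is the sample complexity $(\Theta(d/k))^{2k}$ for constant $\varepsilon$ and $k=o(d)$?

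*Known covariance.* If all components have identity covariance and the means are free, the construction in Theorem 1.4(a) is unavailable. Can a sound learner then halt after $\operatorname{poly}(k,d,1/\varepsilon)$ samples?
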